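# Crossings of the perturbed empirical process: the most crossed level and the $L^p$-deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat F_n$ be a kernel estimator of a distribution function $F$ on $[0,1]$, with window $h\to0$ and $nh^4\to\infty$. The kernel is an even, compactly supported density whose derivative has bounded variation. Suppose that the density $s$ of $F$ is smooth and positive, and that $s''$ vanishes somewhere, its zeros being interior and simple. Let $N_n(x)$ be the number of crossings of level $x$ by the normalized error $\hat F_n-F$. We prove that $N_n$ converges in $L^p(dx)$, in probability, to the number of crossings of $s'$ if and only if $nh^5\to\infty$ (for $1\le p<2$), $nh^5/\ln n\to\infty$ (for $p=2$), or $nh^{(7p+16)/(p+4)}\to\infty$ (for $2<p<\infty$). If $\liminf nh^5>0$ and $nh^7\to0$, then $(nh^7)^{1/6}\sup_xN_n(x)$ converges in law. The limit is expressed through the maximal local time of Brownian motion with parabolic drift. Zeros of $s''$ of any finite order are also treated.

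## Passages du processus empirique perturbé : niveau le plus franchi et déviation $L^p$

**Résumé.** Pour une densité régulière et strictement positive dont la dérivée seconde a des zéros, tous intérieurs et d'ordre fini, nous déterminons parmi les fenêtres telles que $h\to0$ et $nh^4\to\infty$ celles pour lesquelles le nombre de passages converge dans $L^p$, comme fonction du niveau.

## Version française abrégée

Dans le cas sur-optimal, Berzin-Joseph [4] a obtenu la limite du nombre de passages intégré contre une fonction test. Nous étudions ici tous les niveaux simultanément, sous les hypothèses du paragraphe 2. Lorsque les zéros de $s''$ sont simples, que $\liminf nh^5>0$ et que $nh^7\to0$, certains niveaux aléatoires sont franchis un nombre de fois d'ordre $(nh^7)^{-1/6}$. Le théorème 1 donne leur position et la loi limite de ce nombre. Le théorème 2 fournit, pour chaque $p$, une condition nécessaire et suffisante de convergence dans $L^p$.

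## 1. Introduction and notation

**1.** Consider a sample of size $n$ from a distribution function $F$ with density $s$ on $[0,1]$. Let $F_n$ be the empirical distribution function and, for an even kernel $\varphi$, let $\hat F_n(u)=\int\varphi(v)F_n(u-hv)\,dv$. When $nh^4\to\infty$, the perturbed empirical process $\sqrt n(\hat F_n-F)$ is dominated by its bias, and
$$Y_n=c_n\sqrt n\,(\hat F_n-F),\qquad c_n=\frac2{K_2\sqrt n\,h^2},\qquad K_2=\int v^2\varphi(v)\,dv,$$
tends to $s'$. Write $N_I^g(x)=\#\{t\in I:g(t)=x\}$, $N_n=N^{Y_n}_{[h,1-h]}$ and $N=N^{s'}_{[0,1]}$.

Berzin-Joseph [4, Theorem 1(a)] proved that in the super-optimal case $nh^5\to\infty$,
$$\int f(x)N_n(x)\,dx\xrightarrow{\mathcal P}\int f(x)N(x)\,dx\tag{1}$$
for each locally Lipschitz $f$ with polynomially bounded Lipschitz constant. She suggested concentrating $f$ in order to count the extrema of $s$. Her second-order result for such windows [4, Theorem 2(a)] assumes that $s''$ does not vanish, which excludes every density with two critical points.

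We ask how concentrated $f$ may be in (1) if it can be placed anywhere. In other words, how often is the most crossed level crossed, and when does $N_n\to N$ hold in $L^p$?

**2.** The answers are governed by the zeros of $s''$. Near a simple zero, $Y_n$ is a parabola plus a Brownian noise of amplitude $c_n$, smoothed at scale $h$. The two balance on an interval of length $c_n^{2/3}$. If $nh^7\to0$, this interval contains many windows, and a thin random band of levels is crossed many times. At the optimal window $h\asymp n^{-1/5}$, the largest number of crossings has order $n^{1/15}$.

Theorem 1 gives the limit law of this number, and shows that no deterministic level attains its order. Theorem 2 gives the exact condition for $L^p$ convergence. For simple zeros, the critical window moves continuously from $n^{-1/5}$ to $n^{-1/7}$ as $p$ goes from $2$ to $\infty$.

**3.** The approximation of local time by crossings of a regularized path is due to Wschebor [15]; see also Azaïs [1]. Integrated crossings of the smoothed empirical process are studied in [3,4], and crossings of the unsmoothed process in [10]. Mammen, Marron and Fisher [13], Mammen [12] and Riedel [14] computed expected numbers of false modes and false inflection points of kernel estimators. For the latter, the scale $n^{-1/7}$ already appears. These results on smoothed processes concern a fixed level or a fixed test function, and we know of no earlier result on $\sup_xN_n(x)$ or on the $L^p$ thresholds.

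Brownian motion with parabolic drift arises here for the same reason as in Chernoff [5] and Groeneboom [8]. Martingale and chaining arguments give level-uniform convergence to local time for additive functionals of partial sums; see Duffy [7]. We adapt that approach to crossings, for which we control only a few moments. The use of divided differences to bound moments of numbers of zeros is classical; see Cuzick [6].

## 2. Hypotheses and notation

The following hypotheses are in force throughout.

**(H1)** The kernel $\varphi$ is an even probability density supported in $[-1,1]$. It is absolutely continuous on $\mathbb R$, and $\varphi'$ has bounded variation.

**(H2)** The density $s$ is positive on $[0,1]$. The function $s''$ has exactly $J\ge1$ zeros $u_1<\dots<u_J$, all in $(0,1)$, and
$$s'(u)-s'(u_j)\sim\gamma_j(u-u_j)^{k_j}\quad(u\to u_j),$$
with $\gamma_j\ne0$ and integers $k_j\ge2$. Moreover $s\in C^{k+2}[0,1]$, where $k=\max k_j$.

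**(H3)** $h\to0$ and $nh^4\to\infty$.

Hypothesis (H1) covers the triangular, Epanechnikov, biweight and triweight kernels. Simple zeros correspond to $k=2$. Put $\mathcal J=\{j:k_j=k\}$ and
$$p_c=\frac k{k-1},\qquad a=\frac{\sqrt h}{c_n}=\frac{K_2}2\sqrt{nh^5},\qquad \tau=c_n^{2/(2k-1)},$$
$$M=\frac\tau h,\qquad M_j=\frac{c_n^{2/(2k_j-1)}}h,\qquad r_n(p)=M^{1/2}\tau^{k/p}\quad(1\le p\le\infty).$$
Then $\tau\to0$, $M_j=o(M)$ for $j\notin\mathcal J$, and
$$c_n\sqrt{hM}=\tau^k,\qquad M^{2k-1}=\frac4{K_2^2nh^{2k+3}},\qquad r_n(p)^p=a^{-p_c}M^{(p-p_c)/2}.\tag{2}$$
In the proofs we may pass to subsequences, so we assume that each $M_j$ has a limit in $[0,\infty]$.

We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$, $\|\cdot\|_\infty$ for the supremum, and $[\zeta]_q=(E|\zeta|^q)^{1/q}$. Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one. We use Banach's formula $\int fN_I^g=\int_If(g)|g'|$ for $g\in C^1$ [2].

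Let $\mathcal W$ be a two-sided standard Brownian motion. We denote by $\mathcal L$ the continuous occupation density of $t^k+\mathcal W(t)$, $t\in\mathbb R$, and by $\mathcal L^T$ that of its restriction to $[-T,T]$. The $\mathcal L_j$, $j\in\mathcal J$, are independent copies, and
$$\lambda_j=\Big(\frac{s(u_j)}{\gamma_j^2}\Big)^{1/(2k-1)},\qquad \omega_j(p)=\sqrt{\frac2\pi}\,\|\varphi\|_2\,\lambda_j^{1/2}\big(s(u_j)\lambda_j\big)^{1/(2p)}.$$

### 2.1. Gaussian approximation

By Taylor's formula with integral remainder, $EY_n(u)=Es'(u+hV)$ on $[h,1-h]$. Here $V$ is a symmetric variable with a density on $[-1,1]$ that depends only on $\varphi$. In particular $\sup_{[h,1-h]}|Y_n-s'|\to0$ in probability.

We take $h$ as the unit of time. For $1\le t\le1/h-1$ and an $F$-Brownian bridge $b^F$, set
$$U(t)=\frac{Y_n(ht)}{c_n\sqrt h},\qquad m=EU,\qquad G=m+\xi,\qquad \xi=\varphi*B,\qquad B=\frac{b^F(h\,\cdot)}{\sqrt h}.$$
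The Komlós–Major–Tusnády theorem [11] provides a coupling such that $\sup|\sqrt n(F_n-F)-b^F|=O_P(\ln n/\sqrt n)$. By (H1), $G$ is $C^2$, $U'$ is Lipschitz, and with high probability
$$|U^{(i)}-G^{(i)}|\le\delta:=\frac{\ln^2n}{\sqrt{nh}},\qquad i=0,1,2\tag{3}$$
(almost everywhere for $i=2$).

A *window* will mean a time interval of length at most one. We use three standard facts.

**(G1)** Since $E(B(t)-B(t'))^2\le C|t-t'|$, the following variables have tails bounded by $Ce^{-cy^2}$:

- the oscillation of $B$ or $\xi$ on an interval of length $L\ge1$, divided by $\sqrt L$;
- the suprema of $|\xi'|$ and $|\xi''|$, and the $2/5$-Hölder seminorm of $\xi''$, on a window.

For the second item, use $\xi'=\varphi'*B$, $\xi''=d\varphi'*B$ and $\int\varphi'=\int d\varphi'=0$.

**(G2)** Let $W$ be a centred Gaussian process with independent increments of variance $\int s(ht)\,dt$, and let $c_0=3/(8\max s)$. On an interval of length at most $2c_0/h$, the law of the increments of $B$ has density at most $2$ with respect to that of the increments of $W$. Indeed, the density is at most $(1-\varrho)^{-1/2}$, where $\varrho\le3/4$ is the corresponding $F$-mass. Upper bounds for nonnegative functionals of these increments may therefore be proved with $W$ in place of $B$.

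**(G3)** With $W$ in place of $B$, we have $\xi'(t)=\int\varphi(t-v)\,dW(v)$. This process is $2$-dependent, with variance between two positive constants. On an interval $I$ of length $1\le L\le c_0/h$, the variable $\int_I|G'|$ thus has mean at least $2cL$ and variance at most $CL$. Hence, for $B$ as well,
$$P\Big(\int_I|G'|\le cL\Big)\le C/L.\tag{4}$$

### 2.2. Cores and flanks

Let $\theta_j=u_j/h$, and cut the time interval into $J$ cells at the midpoints between consecutive $\theta_j$. Put
$$\mu_j(t)=a(ht)^{k_j-1}=M_j^{-1/2}(t/M_j)^{k_j-1}.$$
Since $m'(t)=aEs''(h(t+V))$, hypothesis (H2) gives, at a point $\theta_j+t$ of the $j$-th cell,
$$|m'|+|m'''|\le C\mu_j(1+|t|),\qquad\text{and}\qquad |m'|\ge c\,\mu_j(|t|)\ \text{ if }|t|\ge2.\tag{5}$$

Fix $T\ge2$. The *core* of the cell is $\mathcal C_j=\{t:|t-\theta_j|\le T\max(M_j,1)\}$. The two remaining intervals of the cell are its *flanks*. Set
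$$N_{n,j}=N^{Y_n}_{h\mathcal C_j},\qquad \mathcal E_n=\sum_{\text{flanks }\Gamma}\big(N^{Y_n}_{h\Gamma}-1\big)_+ .$$

## 3. The most crossed level

**THEOREM 1.** – *Assume (H1)–(H3), $\liminf nh^5>0$ and $nh^{2k+3}\to0$.*

*(a) We have*
$$M^{-1/2}\sup_xN_n(x)\xrightarrow{\mathcal D}\max_{j\in\mathcal J}\ \omega_j(\infty)\|\mathcal L_j\|_\infty .$$

*(b) If $p_c<p<\infty$ and $\liminf r_n(p)>0$, then*
$$r_n(p)^{-p}\int|N_n-N|^p\,dx\xrightarrow{\mathcal D}\sum_{j\in\mathcal J}\omega_j(p)^p\int\mathcal L_j^p\,dx .$$
*The limits in (a) and (b) are almost surely finite and positive.*

*(c) All levels maximizing $N_n$ lie within $O_P(\tau^k)$ of the set $\{Y_n(u_j):j\in\mathcal J\}$. For every deterministic sequence $x_n$, the ratio $N_n(x_n)/\sup_xN_n(x)$ tends to $0$ in probability.*

**COROLLARY 1.** – *Under the same hypotheses with $k=2$,*
$$(nh^7)^{1/6}\sup_xN_n(x)\xrightarrow{\mathcal D}\sqrt{\frac2\pi}\,\|\varphi\|_2\max_j\Big(\frac{16\,s(u_j)}{K_2^2\,s'''(u_j)^2}\Big)^{1/6}\|\mathcal L_j\|_\infty .$$

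*Remark 1.* – The phenomenon is caused by the zeros of $s''$. If instead $|s''|$ is bounded below, then $|m'|\ge ca$, while $\sup|\xi'|=O_P(\sqrt{\ln n})$. As soon as $nh^5/\ln n\to\infty$, with high probability no level is then crossed twice.

The proof rests on two propositions, established in Section 6. Both assume $\liminf nh^5>0$.

**PROPOSITION 1.** – *Fix $T\ge2$.*

*(a) If $M_j\to0$, then $\|N_{n,j}\|_\infty\le2$ with high probability.*

*(b) Otherwise $\|N_{n,j}\|_\infty=O_P(\sqrt{M_j})$, and the interval $Y_n(h\mathcal C_j)$ has length $O_P(c_n\sqrt{hM_j})$.*

*(c) If $M\to\infty$ and $1\le p\le\infty$, then jointly for $j\in\mathcal J$,*
$$\|N_{n,j}\|_p/r_n(p)\xrightarrow{\mathcal D}\omega_j(p)\,\|\mathcal L_j^{T/\lambda_j}\|_p .$$

**PROPOSITION 2.** – *There are events $\Omega_n$ with $P(\Omega_n)\to1$, and constants independent of $T$, such that for $n\ge n_0(T)$,*
$$E\big(1_{\Omega_n}\|\mathcal E_n\|_\infty^{10/3}\big)\le CM^{5/3}T^{-1/3},\tag{6}$$
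*and, for $1\le p\le3$,*
$$E\big(1_{\Omega_n}\|\mathcal E_n\|_p^p\big)\le Cr_n(p)^p\Big\{T\sum_{j\notin\mathcal J}\Big(\frac{M_j}M\Big)^{\frac{p-1}2}+\int_T^\infty r^{-(k-1)(p-1)}e^{-cr^{2k-2}/M}dr\Big\}.\tag{7}$$

*Proof of Theorem 1.* – For a flank $\Gamma$, the interval $h\Gamma$ converges to an interval on which $s'$ is strictly monotone. These limiting intervals partition $[0,1]$, up to endpoints. By uniform convergence of $Y_n$, the sum $\sum_\Gamma1_{Y_n(h\Gamma)}$ tends to $N$ in $L^1$, in probability. The image of each core has length $o_P(1)$. With Proposition 1(a), this gives
$$N_n-N=\sum_{j:\,M_j\not\to0}N_{n,j}+\mathcal E_n+R_n,\tag{8}$$
where $\|R_n\|_\infty\le C$ with high probability and $\|R_n\|_p=o_P(1)$ for $p<\infty$. So far, beyond (H1)–(H3), we have used only $\liminf nh^5>0$.

Now $M\to\infty$ by (2). We treat (a) as the case $p=\infty$, which is legitimate because $N$ is bounded. By Proposition 1(b) and the assumption on $r_n(p)$, both $R_n$ and the cores with $j\notin\mathcal J$ have norm $o_P(r_n(p))$. Moreover, for every $\varepsilon>0$,
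$$\lim_{T\to\infty}\limsup_nP\big(\|\mathcal E_n\|_p>\varepsilon r_n(p)\big)=0.\tag{9}$$
For $p=\infty$ this follows from (6). For $p_c<p\le3$ it follows from (7), since $(k-1)(p-1)>1$. For $3<p<\infty$ we use
$$\|\mathcal E_n\|_p\le\|\mathcal E_n\|_3^{3/p}\|\mathcal E_n\|_\infty^{1-3/p},\qquad r_n(p)=r_n(3)^{3/p}r_n(\infty)^{1-3/p}.\tag{10}$$

The Gaussian variables $G(\theta_j)$ and $G(\theta_i)-G(\theta_j)$, $i\ne j$, have variance at least $c/h$. For $j\in\mathcal J$, the interval $U(\mathcal C_j)$ has length $O_P(\sqrt M)=o_P(h^{-1/2})$. Hence, with high probability, the intervals $Y_n(h\mathcal C_j)$, $j\in\mathcal J$, are pairwise disjoint and avoid a given deterministic level $x_n$. The norm of $\sum_{\mathcal J}N_{n,j}$ is then the $\ell^p$-norm of the vector $(\|N_{n,j}\|_p)_{j\in\mathcal J}$, whose limit is given by Proposition 1(c).

As $T\to\infty$, $\|\mathcal L^T\|_p$ increases to $\|\mathcal L\|_p>0$. To see that this limit is finite, display the dependence on $T$ and note that
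$$N_{n,j}^{(T)}\le N_{n,j}^{(2)}+\mathcal E_n^{(2)}+2\cdot1_{\{N_{n,j}^{(T)}>0\}} .$$
The first two terms have norm $O_P(r_n(p))$ and do not depend on $T$. The last has norm $o_P(r_n(p))$. So the laws of $\|\mathcal L^T\|_p$ are tight in $T$, and $\|\mathcal L\|_p<\infty$ almost surely. Letting $n\to\infty$ and then $T\to\infty$, and using (9), we obtain (a) and (b).

Outside the intervals $Y_n(h\mathcal C_j)$, $j\in\mathcal J$, we have $N_n\le\|\mathcal E_n\|_\infty+o_P(\sqrt M)$. These intervals have length $O_P(\tau^k)$ and avoid $x_n$ with high probability. Thus (c) follows from (9) and the positivity of the limit in (a). The corollary follows from (2) and $\gamma_j=s'''(u_j)/2$. ∎

## 4. The $L^p$-deviation of the number of crossings

**THEOREM 2.** – *Assume (H1)–(H3) and let $1\le p<\infty$. Then $\|N_n-N\|_p\to0$ in probability if and only if:*

*(a) $nh^5\to\infty$, when $p<p_c$;*

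*(b) $nh^5/(\ln n)^{2/p_c}\to\infty$, when $p=p_c$;*

*(c) $nh^{4+(2k-1)p/(p+2k)}\to\infty$, when $p>p_c$.*

*Furthermore, $\sup_xN_n(x)=O_P(1)$ if and only if $\liminf nh^{2k+3}>0$.*

*Remark 2.* – By duality, these are exactly the conditions under which (1) holds uniformly over the unit ball of $L^{p'}$, where $1/p+1/p'=1$. In particular, when $k=2$, the super-optimal condition gives uniformity over the unit ball of $L^{p'}$ for every $p'>2$. It does not suffice for $p'=2$.

*Proof.* – *Sufficiency.* Each condition implies $a\to\infty$, so (8) applies. Take $T=2$. The cores in (8) have norm $O_P(r_n(p))$. The integral in (7) is at most
$$CM^{(p_c-p)/2},\qquad C\ln(2+M),\qquad C,$$
according as $p<p_c$, $p=p_c$ or $p>p_c$. For $p<p_c$ we also have $r_n(p)^p\le\tau^k+a^{-p_c}$, as one sees by separating $M\le1$ from $M>1$. Using (2), together with (6) and (10) when $p>3$, we find
$$\|N_n-N\|_p^p=o_P(1)+\begin{cases}O_P(a^{-p_c}),&p<p_c,\\ O_P(a^{-p_c}\ln n),&p=p_c,\\ O_P(r_n(p)^p),&p>p_c.\end{cases}$$
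Conditions (a), (b) and (c) say precisely that the respective bounds tend to zero. If $\liminf nh^{2k+3}>0$, then $M$ is bounded, and (6), (8) and Proposition 1(b) give $\|N_n\|_\infty=O_P(1)$.

*Necessity of $a\to\infty$.* Suppose that $a$ is bounded along a subsequence. Let $A_n=Y_n([u_1,u_1+\varepsilon])$, with $\varepsilon$ small and fixed. With high probability, $A_n$ has length at most $C\varepsilon^2$. By Banach's formula, (3) and (4), also with high probability,
$$\int_{A_n}N_n\ge c_n\sqrt h\cdot c\,\varepsilon/h=c\,\varepsilon/a .$$
The constants do not depend on $\varepsilon$. Since $\int_{A_n}N\le C\varepsilon^2$, a small $\varepsilon$ rules out convergence in any $L^p$. Since $\|N_n\|_\infty\ge c/(a\varepsilon)$ with high probability for every small $\varepsilon$, boundedness is ruled out too.

From now on $a\to\infty$. If (c) fails, then $\liminf r_n(p)>0$ along a subsequence. This forces $M\to\infty$, and Theorem 1(b) excludes convergence. Likewise, Theorem 1(a) excludes boundedness if $\liminf nh^{2k+3}=0$.

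*Necessity in (b).* Let $p=p_c$, and suppose that $a^p\le C\ln n$ along a subsequence. Then $h=n^{-1/5+o(1)}$ and $\ln M\ge c\ln n$. Let $\nu_n$ be the largest integer such that $2^{2\nu_n(k-1)}\le\sqrt M$, so that $\nu_n\ge c\ln n$. Fix $j\in\mathcal J$ and consider
$$I_\nu=\theta_j+[2^\nu M,2^{\nu+1}M),\qquad\nu_n\le\nu\le2\nu_n .$$
Since $\mu_j(2^{\nu+1}M)\le C$, all the $hI_\nu$ lie within $Ca^{-1/(k-1)}=o(1)$ of $u_j$.

By (3), (4), (5) and (G1), with high probability and for all these $\nu$,
$$\int_{I_\nu}|U'|\ge c\,2^\nu M,\qquad |U(I_\nu)|\le C2^{\nu k}\sqrt M .$$
Indeed, apart from the event that (3) fails, the exceptional probabilities sum to at most $C\sum_{\nu\ge\nu_n}\big((2^\nu M)^{-1}+e^{-c2^\nu}\big)$. As $p=k(p-1)$, Hölder's inequality gives
$$\int(N^U_{I_\nu})^p\ge\frac{(c\,2^\nu M)^p}{(C2^{\nu k}\sqrt M)^{p-1}}\ge c'M^{(p+1)/2}.$$
Let $A_n=Y_n(\bigcup_\nu hI_\nu)$. Summing over $\nu$ and rescaling the levels,
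$$\int_{A_n}N_n^p\ge c\,\nu_n\,r_n(p)^p=c\,\nu_n\,a^{-p}\ge c'>0 .$$
But $N$ is bounded and $|A_n|=o_P(1)$. Hence $\|N_n-N\|_p$ does not tend to zero. ∎

## 5. Estimates uniform in the level

In Sections 5 and 6 we assume $\liminf nh^5>0$. For a window $I$, let $Z_I$ be the number of zeros of $G'$ in its closure $\bar I$.

**LEMMA 1.** – *Suppose that $|m'''|\le A$ on a window $I$, where $A\ge1$. Then, with either $B$ or $W$:*

*(a) $[Z_I]_q\le C_qA$ for $1\le q<7/2$;*

*(b) $P\big(\min_{\bar I}\max(|G'|,|G''|)\le\varepsilon\big)\le CA^2\varepsilon^{4/7}\ln^2\varepsilon$ for $0<\varepsilon\le1/2$.*

*Proof.* – We work with $W$. Put $g=G'$, and let $H$ be one plus the $2/5$-Hölder seminorm of $g'$ on $I$. The variable $H/A$ has uniformly Gaussian tails.

We first show that, for distinct $t_1,t_2,t_3\in\bar I$, the vector of divided differences $(g(t_1),g[t_1,t_2],g[t_1,t_2,t_3])$ has covariance at least $c\,\mathrm{Id}$. Let $\Lambda g$ be the linear combination of its entries with coefficients $\alpha\in\mathbb R^3$, and put
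$$Q(t)=\alpha_1+\alpha_2(t-t_1)+\alpha_3(t-t_1)(t-t_2),\qquad \psi(v)=\Lambda\big(\varphi(\cdot-v)\big).$$
Since $\varphi*(Q-K_2\alpha_3)=Q$, and $\psi$ is supported within distance one of $I$,
$$|\alpha|^2=\Lambda Q=\int\psi\cdot(Q-K_2\alpha_3)\le C|\alpha|\,\|\psi\|_2 .$$
Thus $\operatorname{Var}\Lambda g\ge c\|\psi\|_2^2\ge c'|\alpha|^2$. The same argument applies to $(g(t),g'(t))$. These vectors and their marginals therefore have uniformly bounded densities.

(a) Let $t_3$ lie between $t_1$ and $t_2$, let $d=|t_2-t_1|$, and let $e$ be the smaller of the two gaps. If $|g|\le\varepsilon$ at the three points, the divided differences are bounded by $\varepsilon$, $2\varepsilon/d$ and $4\varepsilon/(de)$. For $0<\beta<1/2$, this event has probability at most
$$C\varepsilon^2d^{-1}\min\big(1,\varepsilon/(de)\big)\le C\varepsilon^{2+\beta}d^{-1-\beta}e^{-\beta}.$$
The right side is integrable over $0<e<d<1$. Hence the Lebesgue measure $\sigma(\varepsilon)\le1$ of $\{t\in I:|g(t)|\le\varepsilon\}$ satisfies
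$$E\sigma(\varepsilon)^q\le E\sigma(\varepsilon)^3\le C\varepsilon^{2+\beta}\qquad(q\ge3).$$
For $3\le q<7/2$, choose $\beta$ with $(2+\beta)/q>5/7$. Then
$$\Big[\int_I|g|^{-5/7}\Big]_q\le1+C\sum_{i\ge0}2^{5i/7}[\sigma(2^{-i})]_q\le C .$$
Between two zeros of $g$ at distance $l$, Rolle's theorem gives $|g|\le Hl^{7/5}$. Consequently
$$Z_I\le1+H^{5/7}\int_I|g|^{-5/7}.$$
Hölder's inequality, with a slightly larger $q$ in the preceding bound, proves (a).

(b) Suppose that $|g|$ and $|g'|$ are at most $\varepsilon$ at some point. Within distance $\varepsilon^{5/7}$ of it, $|g'|\le2H\varepsilon^{2/7}$ and $|g|\le3H\varepsilon$. Outside an event of probability $C\varepsilon$, we have $H\le CA|\ln\varepsilon|$. A union bound over a grid of mesh $\varepsilon^{5/7}$ then gives $C\varepsilon^{-5/7}A^2\varepsilon^{9/7}\ln^2\varepsilon$. ∎

Let $\Omega_n$ be the event that (3) holds and that $\max(|G'|,|G''|)>\delta$ everywhere. The *marked points* of a window $I$ are its endpoints and the zeros of $G'$ in it.

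**LEMMA 2.** – *We have $P(\Omega_n)\to1$. Let $I$ be a window and $w\ge\delta$, and let $\eta_I(y)$ count the marked points $t$ with $|G(t)-y|\le3w$. On $\Omega_n$,*
$$\|N_I^U\|_\infty\le Z_I+3,\qquad |N^U_I(x)-N_I^G(y)|\le4\eta_I(y)\quad\text{if }|x-y|\le w .$$

*Proof.* – Suppose first that $M_j\to0$, so that $\mu_j(1)\to\infty$. Then $G'(\theta_j+t)/\mu_j(1)$ converges in probability, in $C^1[-T,T]$, to $k_j\gamma_jE(t+V)^{k_j-1}$. This polynomial has no real zero if $k_j$ is odd, and its derivative has none if $k_j$ is even. So with high probability
$$\min_{\mathcal C_j}|G'|>1\quad\text{or}\quad\min_{\mathcal C_j}|G''|>1.\tag{11}$$

By (5), the complement of such cores is covered by $O(1/h)$ windows, on each of which $\sup|m'''|\le C(1+\inf|m'|)$. By (G1), with high probability $|G'|>1$ on all the windows where $\inf|m'|\ge\ln n$. By Lemma 1(b), the other windows contribute a probability at most
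$$Ch^{-1}\delta^{4/7}\ln^4n\le Cn^{1/5-8/35}\ln^6n\to0 .$$
Thus $P(\Omega_n)\to1$.

Now work on $\Omega_n$. On each component of $\{t\in\bar I:|G'(t)|\le\delta\}$ we have $|G''|>\delta$, so both $G'$ and $U'$ are strictly monotone there. In particular, each component contains a marked point. On the complementary intervals, $G'$ and $U'$ have the same strict sign. Hence $U'$ has at most $Z_I+2$ zeros, and the first inequality follows.

The function $G$ varies by at most $\delta$ on a component, and $|(U-x)-(G-y)|\le2w$. So $U-x$ and $G-y$ have the same strict sign on each component containing no point counted by $\eta_I(y)$. The same holds at each uncounted endpoint of $I$. Their numbers of zeros can therefore differ only on the components containing a counted point, and on the complementary intervals adjacent to these or to a counted endpoint. The difference is at most two on a component and at most one on a complementary interval. This gives the second inequality. ∎

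**LEMMA 3.** – *Let $I$ have endpoints $v$ and $v+L$, where $1\le L\le c_0/h$. Suppose that $|m'|\le A/\sqrt L$ and $|m'''|\le A$ on $I$. Put $x_0=m(v)+B(v-1)$ and let $3\le q<7/2$. There is a continuous process $\Psi$ such that*
$$[\Psi(z)]_{30}\le C,\qquad[\Psi(z)-\Psi(z')]_{30}\le C|z-z'|^{1/15},\tag{12}$$
$$\Big[1_{\Omega_n}\sup_{i\le z\le i+1}\big|L^{-1/2}N_I^U(x_0+\sqrt Lz)-\Psi(z)\big|\Big]_q\le CL^{-2/15}\qquad(i\in\mathbb Z).\tag{13}$$
*Moreover $[1_{\Omega_n}\|N^U_I\|_\infty]_q\le C\sqrt L$. For large $n$, the constants depend only on $A,q,s,\varphi$.*

*Proof.* – The process $\Psi$ and all majorants below are functionals of the increments of $B$. By (G2), we may estimate them with $W$. We normalize $v=0$, $m(0)=0$ and $W(-1)=0$. Put $I_i=I\cap[i,i+1)$, $Z_i=Z_{I_i}$ and $w=L^{-1/2}$. Note that $w\ge\delta$ for large $n$. Define
$$\zeta_i(y)=N^G_{I_i}(y)1_{\{Z_i\le L^{1/3}\}},\qquad\eta_i(y)=\eta_{I_i}(y)1_{\{Z_i\le L^{1/3}\}} .$$

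*Step 1: moments at one level.* Each of these variables has the form $\Xi_i(y-W(i-1))$. The random function $\Xi_i$ depends only on the increments of $W$ on $[i-1,i+2]$, and $0\le\Xi_i\le3L^{1/3}$. For $\zeta_i$ we have $E\int\Xi_i\le C$, by Banach's formula. For $\eta_i$ we have $E\int\Xi_i\le6wE(Z_i+2)\le Cw$.

Let $\mathcal F_i$ be generated by $W$ up to time $i+2$. For $l\ge4$, the increment $W(i+l-1)-W(i+2)$ is independent of $(\mathcal F_i,\Xi_{i+l})$ and has variance at least $cl$. Bounding its density and the derivative of its density, we obtain
$$E(\zeta_{i+l}(y)\mid\mathcal F_i)\le\frac C{\sqrt l},\qquad E(\eta_{i+l}(y)\mid\mathcal F_i)\le\frac{Cw}{\sqrt l},$$
$$\big|E(\zeta_{i+l}(y)-\zeta_{i+l}(y')\mid\mathcal F_i)\big|\le\frac{C|y-y'|}l .\tag{14}$$
Expand a 30th power over ordered indices and condition successively, using the bound $3L^{1/3}$ when $l\le3$. For sums over at most $\ell$ consecutive indices, this gives
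$$\Big[\sum\zeta_i(y)\Big]_{30}\le C(L^{1/3}+\sqrt\ell),\qquad\Big[\sum\eta_i(y)\Big]_{30}\le C(L^{1/3}+w\sqrt\ell).\tag{15}$$

*Step 2: two levels.* Let $|y-y'|=d\sqrt L$, with $1/L\le d\le1$. Divide the indices into consecutive groups of size $\ell=\lceil Ld^{1/3}\rceil+3$, the last one possibly shorter. There are $r\le Cd^{-1/3}$ groups, and $\sqrt\ell\ge L^{1/3}$.

Let $D_b$ and $A_b$ be the sums over group $b$ of $\zeta_i(y)-\zeta_i(y')$ and of $\zeta_i(y)+\zeta_i(y')$. Let $\mathcal G_b=\mathcal F_i$, where $i$ is the last index of the group. By (14),
$$|E(D_b\mid\mathcal G_{b-2})|\le Cd\sqrt L\qquad(b\ge3).$$
The variables $D_b-E(D_b\mid\mathcal G_{b-2})$ are martingale differences along even $b$ and along odd $b$. Also $\sum D_b^2\le(\max A_b)\sum A_b$. We bound the first two groups by (15), and apply Burkholder's square function inequality [9] and (15) to the others:
$$\Big[\sum D_b\Big]_{30}\le C\sqrt\ell+Crd\sqrt L+C\big(r^{1/30}\sqrt\ell\,\sqrt L\big)^{1/2}\le C\sqrt L\,d^{1/15}.$$
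Define $\Psi(z)=L^{-1/2}\sum_i\zeta_i(\sqrt Lz)$ for $z\in L^{-1}\mathbb Z$, and interpolate linearly. Then (12) holds.

*Step 3: all levels.* Let $z'$ be either of the grid points adjacent to $z$. On $\Omega_n$, Lemma 2 gives
$$\big|N_I^U(\sqrt Lz)-\sqrt L\,\Psi(z')\big|\le4\sum_i\eta_i(\sqrt Lz')+\sum_i(Z_i+3)1_{\{Z_i>L^{1/3}\}} .$$
A unit interval of values of $z$ involves $O(L)$ grid points. By (15), the maximum of the first sum over these points has norm at most $CL^{1/30+1/3}$.

The second sum splits, according to $i$ modulo $3$, into three sums of independent variables. By Lemma 1, its terms have bounded $q$-th moments and means at most $CL^{-2/3}$. Rosenthal's inequality [9] bounds its $q$-norm by $C(L^{1/3}+L^{1/q})\le CL^{1/3}$. Since $\frac1{30}+\frac13-\frac12=-\frac2{15}$, we obtain (13).

Finally, choose $q<q'<7/2$. By (12), Kolmogorov's criterion and (13), the variables
$$1_{\Omega_n}\sup_{i\le z\le i+1}L^{-1/2}N_I^U(x_0+\sqrt Lz)$$
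have bounded $q'$-th moments. By (G1) and the bound on $m'$, the $i$-th variable vanishes outside an event of probability $Ce^{-ci^2}$. Hölder's inequality and summation over $i$ prove the last assertion. ∎

## 6. Crossings on the cores and on the flanks

### 6.1. Proof of Proposition 1

(a) By (3) and (11), with high probability $U'$ has at most one zero on $\mathcal C_j$.

(b) By (5), Lemma 3 applies to $\mathcal C_j$, with $L=2T\max(M_j,1)$ and $A$ independent of $n$. It gives the first bound. The second follows from (3), (5) and (G1).

(c) For $j\in\mathcal J$, $|r|\le T$ and $z\in\mathbb R$, put
$$\mathcal Z_{n,j}(r)=\frac{U(\theta_j+Mr)-U(\theta_j)}{\sqrt M},\qquad\ell_{n,j}(z)=\frac{N^U_{\mathcal C_j}\big(U(\theta_j)+\sqrt Mz\big)}{\sqrt M}.$$
The processes $\tau^{-1/2}(b^F(u_j+\tau r)-b^F(u_j))$ converge jointly to $\sqrt{s(u_j)}\,\mathcal W_j(r)$, where the $\mathcal W_j$ are independent two-sided Brownian motions. In the variable $r$, the smoothing has width $1/M\to0$. By (H2), (2) and (3), the $\mathcal Z_{n,j}$ therefore converge jointly in $C[-T,T]$ to
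$$\mathcal Z_j(r)=\gamma_jr^k+\sqrt{s(u_j)}\,\mathcal W_j(r).$$

On the core, $m'\to0$ uniformly. With $W$ in place of $B$, the variance of $\xi'$ tends uniformly to $s(u_j)\|\varphi\|_2^2$ there. Put $\kappa_j=\sqrt{2s(u_j)/\pi}\,\|\varphi\|_2$. By (G3), (G2) and (3),
$$\int_{r_1}^{r_2}|U'(\theta_j+Mr)|\,dr\xrightarrow{\mathcal P}\kappa_j(r_2-r_1)$$
for all $-T\le r_1<r_2\le T$. Since $\mathcal Z_{n,j}$ is tight, Banach's formula gives, for bounded continuous $f$,
$$\int f\ell_{n,j}=\int_{-T}^Tf(\mathcal Z_{n,j}(r))\,|U'(\theta_j+Mr)|\,dr=\kappa_j\int_{-T}^Tf(\mathcal Z_{n,j}(r))\,dr+o_P(1).\tag{16}$$

Apply Lemma 3 with $L=2TM$, noting that $U(\theta_j)-x_0=O_P(\sqrt M)$. By (12) and (13), on every compact set $\ell_{n,j}$ is uniformly within $o_P(1)$ of a tight sequence of continuous processes. By (16), in any joint limit point the limit of $\ell_{n,j}$ is $\kappa_j$ times the continuous occupation density of $\mathcal Z_j$ on $[-T,T]$. The supports of the $\ell_{n,j}$ are bounded in probability, so their $L^p$ norms converge jointly as well.

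By Brownian scaling, $\mathcal Z_j(\lambda_jt)$ has the law of $\operatorname{sign}(\gamma_j)\sqrt{s(u_j)\lambda_j}\,(t^k+\mathcal W(t))$. The limit of $\ell_{n,j}(z)$ is thus
$$\sqrt{2/\pi}\,\|\varphi\|_2\,\lambda_j^{1/2}\,\mathcal L_j^{T/\lambda_j}\Big(\operatorname{sign}(\gamma_j)\,z\big/\sqrt{s(u_j)\lambda_j}\Big).$$
Since $\|N_{n,j}\|_p=r_n(p)\|\ell_{n,j}\|_p$, this proves (c). ∎

### 6.2. Proof of Proposition 2

It suffices to treat one flank $\Gamma$. By symmetry, suppose that it lies to the right of $\theta_j$ and that $m'>0$ on it. All random quantities below are restricted to $\Omega_n$.

Cut $\Gamma$ into blocks $I_b=\Gamma\cap(\theta_j+[v_b,v_{b+1}))$, where
$$v_0=T\max(M_j,1),\qquad\rho_b=\mu_j(v_b),\qquad L_b=\max(1,\rho_b^{-2}),\qquad v_{b+1}=v_b+L_b .$$
We have $L_b\le\max(M_j,1)\le v_b$. Hence $m'\asymp\rho_b$ on $I_b$, and $cL_b\le L_{b+1}\le L_b$.

*One block.* Let $S_b=\|N^U_{I_b}\|_\infty$. Apply Lemma 3 to the blocks of length greater than one, and Lemmas 1 and 2 to the others. With (5) and (G1), this gives
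$$[S_b]_q\le C\sqrt{L_b}\,(1+\rho_b)\quad(q<7/2),\qquad\big[\,|U(I_b)|\,\big]_q\le C_q\sqrt{L_b}\,(1+\rho_b)\quad(q<\infty).\tag{17}$$
Call $b$ *active* if $U'\le0$ somewhere on $I_b$. Then
$$P(b\text{ is active})\le Ce^{-c\rho_b^2}.\tag{18}$$
This is trivial for $\rho_b\le1$, and follows from (3) and (G1) otherwise.

*Overlaps.* Let $O_b$ be the number of blocks whose image under $U$ meets $U(I_b)$. Take $b'\ge b+2$ and put $\Delta=v_{b'+1}-v_b$. Since $\mu_j$ is a power function and $v_{b'}-v_{b+1}\ge c\Delta$, the increase of $m$ between the blocks $I_b$ and $I_{b'}$ is at least $c\rho_{b'}\Delta$.

If their images meet, $\xi$ must therefore oscillate by at least $c\rho_{b'}\Delta-2\delta$ on an interval of length at most $\Delta$. Moreover
$$\rho_{b'}^2\Delta\ge\rho_{b'}^2L_{b'}(b'-b)\ge b'-b .$$
By (G1), the images meet with probability at most $Ce^{-c(b'-b)}$. Minkowski's inequality then gives
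$$[O_b]_q\le C_q\qquad(q<\infty).\tag{19}$$

*Summation.* Of two consecutive solutions of $U=x$, at least one has $U'\le0$. Thus $e:=(N^U_\Gamma-1)_+$ satisfies $e\le2\sum_{b\text{ active}}N^U_{I_b}$. Among the active blocks whose image contains $x$, consider one with the largest $S_b$. We obtain, for every $p\ge1$,
$$e(x)^p\le2^p\sum_{b\text{ active}}(O_bS_b)^p\,1_{U(I_b)}(x).$$

Now apply Hölder's inequality with (17), (18) and (19), absorbing powers of $1+\rho_b$ into the exponential. Since $10/3<7/2$,
$$E\|e\|_\infty^{10/3}\le C\sum_bL_b^{5/3}e^{-c\rho_b^2}\le C\int_{TM_j}^\infty\mu_j(t)^{-4/3}dt\le CM_j^{5/3}T^{-1/3}.$$
This proves (6). In the same way, for $1\le p\le3$,
$$E\|e\|_p^p\le C\sum_bL_b^{(p+1)/2}e^{-c\rho_b^2}\le C\int_{TM_j}^{1/h}\mu_j(t)^{1-p}e^{-c'\mu_j(t)^2}dt .$$

The integrand is a decreasing function of $\mu_j(t)$. On $[TM,1/h]$ we have $\mu_j(t)\ge a(ht)^{k-1}=M^{-1/2}(t/M)^{k-1}$. With $t=Mr$, this part contributes at most $M^{(p+1)/2}$ times the integral in (7). If $j\notin\mathcal J$, there remains the interval $[TM_j,TM]$, on which $\mu_j\ge M_j^{-1/2}$. It contributes at most $TMM_j^{(p-1)/2}$.

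Returning to the levels of $Y_n$ multiplies $\|e\|_p^p$ by $c_n\sqrt h$, and $c_n\sqrt h\,M^{(p+1)/2}=r_n(p)^p$. This proves (7). ∎
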